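# Cutting Planes Are Nearly Optimal Among Deterministic Methods for Finite-Sum and Parallel Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove lower bounds for two standard ways of accelerating convex empirical risk minimization: querying individual losses, and issuing many queries at once. For an average of $n$ Lipschitz convex functions on the unit ball of $\mathbb R^d$, cutting-plane methods use $O(nd\log(1/\epsilon))$ component queries. We show that at high accuracy every deterministic algorithm needs $\Omega(nd\log(1/\epsilon)/\log^2(nd))$ queries. For quadratic components, it needs $\Omega(nd/\log d)$ queries even with a proximal oracle. For a single function and polynomially many queries per round, we show that a deterministic algorithm needs $\widetilde\Omega(\min\{\epsilon^{-2},d\})$ rounds, and $\widetilde\Omega(d\log(1/\epsilon))$ rounds when $\epsilon\le 1/d$. The earlier bound was $\widetilde\Omega(\min\{\epsilon^{-2},\sqrt d\})$. All of these results are tight up to logarithmic factors. In particular, the known polynomial speed-ups in parallel convex optimization cannot be obtained without randomness.

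## 1 Introduction

Many learning procedures minimize a convex objective through calls to an oracle for its values and gradients. For a single Lipschitz function on the unit ball of $\mathbb R^d$, queried one point at a time, the cost of this task is classical (Nemirovski and Yudin, 1983). Gradient descent reaches accuracy $\epsilon$ in $O(\epsilon^{-2})$ calls, and cutting-plane methods reach it in $O(d\log(1/\epsilon))$ calls. Both are deterministic, and the better of the two is essentially optimal.

Two further resources are common in machine learning. The first is *finite-sum structure*. The objective is an average of $n$ losses, and an algorithm may query one loss without paying for the others. A cutting-plane method ignores this option and makes $O(nd\log(1/\epsilon))$ component queries. Dong et al. (2022) improved this count when each loss depends on few coordinates, and noted that their method gives no gain when the losses depend on all of them. The known lower bounds use a dimension that grows with $n$ or with $1/\epsilon$, and they fall polynomially short of $nd$.

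The second resource is *parallelism*. An algorithm may submit a large batch of queries in each round, and the cost is the number of rounds. Nemirovski (1994) initiated the study of how much this can help. Randomized smoothing gives polynomial savings (Duchi et al., 2012; Bubeck et al., 2019), while the best lower bound known to us stops at about $\sqrt d$ rounds, even for deterministic algorithms.

Can a deterministic algorithm obtain a polynomial saving over the classical methods from either resource? We show that the answer is no, at high accuracy for finite sums and at every accuracy for parallel queries on the Euclidean ball.

**Our contributions:** For finite sums, we prove that deterministic algorithms need $nd\log(1/\epsilon)$ component queries, up to a factor of $\log^2(nd)$. The bound allows $n$ to be exponentially large in $d$. For parallel queries, we prove that batches of size $Q$ do little more than replace the dimension $d$ by $d/\log Q$ in the sequential lower bounds. This result covers Lipschitz functions, smooth functions, and high-accuracy optimization over the cube. It also gives a polynomial separation between deterministic and randomized algorithms.

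Section 2 defines the models and reviews earlier bounds. Section 3 states the results and outlines the arguments. The proofs are in Section 4, and Section 5 discusses what remains open.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\mathbb B$ for the unit ball of $\mathbb R^d$. The relation $\preceq$ is the positive semidefinite order. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive universal constants. The notations $\widetilde O,\widetilde\Omega$ hide powers of $\log n$, $\log d$ and $\log Q$. We identify a matrix with its list of columns when taking spans.

## 2 Background and problem set-up

### 2.1 Oracles and algorithms

A point $\widehat x\in\mathbb B$ is *$\epsilon$-optimal* for $F$ if $F(\widehat x)-\min_{\mathbb B}F\le\epsilon$. Algorithms may use unlimited computation and may query anywhere in $\mathbb R^d$. An algorithm is *deterministic* if its queries and its output are functions of the answers received so far.

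**Finite sums.** The objective is $F=\frac1n\sum_{i=1}^nf_i$, where each $f_i$ is convex and $1$-Lipschitz on $\mathbb B$. A call $(i,y)$ to the *first-order oracle* returns $f_i(y)$ and the whole subdifferential $\partial f_i(y)$. A call $(i,y,\beta)$ to the *proximal oracle*, with $\beta>0$, additionally returns
$$\arg\min_{x\in\mathbb B}\Big\{f_i(x)+\frac\beta2\|x-y\|^2\Big\}.$$

**Parallel queries.** An algorithm of *depth* $D$ and *width* $Q$ runs for $D$ rounds. In each round it submits at most $Q$ points, chosen using the answers from earlier rounds. We allow any *local oracle*, meaning one whose answer at $y$ depends only on the restriction of the objective to an arbitrarily small neighborhood of $y$. This includes derivatives of every order.

### 2.2 Earlier bounds

**Finite sums.** Woodworth and Srebro (2016) proved that deterministic algorithms need $\Omega(n/\epsilon)$ proximal calls. Their instance has dimension of order $n/\epsilon$, so in terms of $d$ the bound is $\Omega(d)$. For the related objective $\max_if_i$, Carmon et al. (2021) proved a bound of $\Omega(n\epsilon^{-2/3})$, which also holds for randomized algorithms. Their instance has dimension roughly $\epsilon^{-2}$, which gives $\widetilde\Omega(nd^{1/3})$.

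**Parallel queries.** Nemirovski (1994) proved a depth bound of $\widetilde\Omega(d^{1/3}\log(1/\epsilon))$ on the cube. Diakonikolas and Guzmán (2019) extended this approach to other norms and smoothness classes. On the Euclidean ball, Bubeck et al. (2019) proved the bound $\widetilde\Omega(\min\{\epsilon^{-2},\sqrt d\})$, which holds for randomized algorithms. They also gave a randomized algorithm of polynomial width whose depth is $d^{1/3}\epsilon^{-2/3}$ up to logarithmic factors.

### 2.3 Comparison of bounds

Table 1 compares these results with ours. In the table, $L=\log(Qd\log(1/\epsilon))$.

| Problem | Upper bound | Earlier lower bound | This paper |
|---|---|---|---|
| Average of $n$ losses, high accuracy | $nd\log\frac1\epsilon$ | $n+d\log\frac1\epsilon$ | $nd\log\frac1\epsilon\,/\log^2(nd)$ |
| Maximum of $n$ losses, $\epsilon=d^{-5}$ | $nd\log d$ | $\widetilde\Omega(nd^{1/3})$ | $nd/\log d$ |
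| Parallel depth, ball | $\min\{\epsilon^{-2},d\log\frac1\epsilon\}$ | $\widetilde\Omega(\min\{\epsilon^{-2},\sqrt d\})$ | $\min\{\epsilon^{-2},\frac dL\log(2+\frac L{d\epsilon^2})\}$ |
| Parallel depth, cube, $\epsilon\le 1/d$ | $d\log\frac1\epsilon$ | $\widetilde\Omega(d^{1/3}\log\frac1\epsilon)$ | $\frac dL\log\frac1\epsilon$ |

*Table 1. Complexity of deterministic algorithms, up to constants. The first two rows count component queries, and the last two count rounds.*

## 3 Main results

### 3.1 Lower bounds for finite sums

**Theorem 1.** *There are constants $c,C>0$ such that the following hold whenever $d\ge C$ and $n\ge C\log d$.*

*(a) Consider any deterministic algorithm that makes at most $c\,nd/\log d$ calls to the proximal oracle. There are convex quadratics $f_1,\dots,f_n$, each $1$-Lipschitz on $\mathbb B$ and with $1$-Lipschitz gradient, for which its output is not $\frac1{nd^4}$-optimal for $F$ and is not $d^{-5}$-optimal for $\max_if_i$.*

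*(b) Suppose also that $d\ge C\log n$ and $\epsilon\le(nd)^{-11}$. Every deterministic algorithm that uses the first-order oracle and always returns an $\epsilon$-optimal point for $F$ makes at least*
$$c\,\frac{nd\log(1/\epsilon)}{\log^2(nd)}$$
*calls on some instance.*

Part (a) is tight up to the factor $\log d$, since $n(d+1)$ gradient calls determine all $n$ quadratics. Part (b) matches cutting-plane methods up to the factor $\log^2(nd)$. Thus a deterministic method needs nearly $d\log(1/\epsilon)$ passes over the data in the worst case, however it allocates queries among the examples.

### 3.2 Lower bounds for parallel queries

**Theorem 2.** *Consider a deterministic algorithm of depth $D$ and width $Q$ with a local oracle. Let $K=D+1$, and let $T$ be an integer satisfying*
$$50\le T\le\frac d{64\log(2QdK)}.\tag{1}$$
*In each of the following classes there is a convex function on which the output has at least the stated suboptimality.*

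*(a) For $1$-Lipschitz functions on $\mathbb B$, the suboptimality is $e^{-4K/T}/(3\sqrt T)$.*

*(b) For functions with $1$-Lipschitz gradient on $\mathbb B$, it is $e^{-8K/T}/(25T^2)$.*

*(c) For functions on $[-1,1]^d$ that are $1$-Lipschitz in $\|\cdot\|_\infty$, it is $e^{-4K/T}/\big(3\sqrt{T\log(16d)}\big)$.*

Choosing $T$ as a function of $\epsilon$ gives the following bounds on depth.

**Corollary 1.** *Let $\epsilon\le c$, $L=\log(Qd\log(1/\epsilon))$ and $d\ge CL$. A deterministic algorithm of width $Q$ that always returns an $\epsilon$-optimal point has depth at least*
$$c\min\Big\{\frac1{\epsilon^2},\ \frac dL\log\Big(2+\frac L{d\epsilon^2}\Big)\Big\}$$
*in case (a), and at least $c\min\{\epsilon^{-1/2},d/L\}$ in case (b). If $\epsilon\le1/d$, it has depth at least $c\,d\log(1/\epsilon)/L$ in case (c).*

For example, take $\epsilon=d^{-1/2}$ and polynomial width. The randomized algorithm of Bubeck et al. (2019) has depth $\widetilde O(d^{2/3})$, whereas every deterministic algorithm has depth $\Omega(d/\log d)$.

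### 3.3 Proof sketch

Both proofs construct the objective while answering the queries. The adversary is randomized, and we show that at least one of its outcomes produces a fixed hard instance.

For Theorem 1 we use a chain of equations $\langle v_j,x\rangle=\langle v_{j+1},x\rangle$ and place each link in a component that was not recently queried. This device appears in Woodworth and Srebro (2016), who build on Arjevani and Shamir (2015). Their new directions are orthogonal to all past queries, which is impossible after $d$ queries.

We instead add a correction to each link, so that it vanishes on the past queries of just one component. The correction opens a way around the chain, which we close with further equations in other components. This would fail in a direction that nearly every component has already seen. To control all such directions at once, we turn a sparse sample of the queries into equations. This step is a spectral approximation with a ridge term, in the spirit of online row sampling (Cohen et al., 2016).

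For Theorem 2 we answer queries with tangents of a cone, tilted toward a fresh direction in each round. The cone hides future directions, as does the wall function of Bubeck et al. (2019). The additional step is to project each tilt orthogonally to its own query. A tilt with correlation $\gamma$ then increases values at earlier queries by a factor of at most $\sqrt{1+\gamma^2}$, rather than $1+\gamma$. Since $\gamma$ is about $d^{-1/2}$, the construction lasts for about $d$ rounds instead of $\sqrt d$.

## 4 Proofs

We state four lemmas in Section 4.1 and derive the theorems from them in Sections 4.2 and 4.3. The lemmas are proved in Sections 4.4–4.6.

### 4.1 Auxiliary results

The first two lemmas are standard martingale bounds.

**Lemma 1.** *Suppose that, conditionally on the past, each $v_j$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. Let $a_j$ be determined before $v_j$ is drawn, with $\sum_j\|a_j\|^2\le\sigma^2$ surely. Then for $\tau>0$,*
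$$\mathbb P\Big[\sum_j\langle a_j,v_j\rangle\ge\tau\Big]\le\exp\Big(-\frac{d\tau^2}{4\sigma^2}\Big).$$

**Lemma 2.** *Let $u_1,u_2,\dots\in\mathbb R^d$ be adaptively chosen unit vectors. After $u_l$ is chosen, draw a fresh Bernoulli variable $\xi_l$ with mean $p$. With probability at least $0.9$, simultaneously for all $t$,*
$$\frac p2\sum_{l\le t}u_lu_l^\top\preceq\sum_{l\le t}\xi_lu_lu_l^\top+\log(10d)\,I.$$

The next lemma gives the hard finite sum. Given a unit vector $v_1$, a scalar $b$ and finite lists $\mathcal A_i$ of vectors, define
$$E_i(x)=(\langle v_1,x\rangle-b)^2+\sum_{a\in\mathcal A_i}\langle a,x\rangle^2,\qquad
\mathcal E(x)=(\langle v_1,x\rangle-b)^2+\sum_{i=1}^n\sum_{a\in\mathcal A_i}\langle a,x\rangle^2.$$

**Lemma 3.** *Let $\lambda=1+\log(10d)$ and $n\ge32\lambda$. Let $T$ be an integer with $2\le T\le d/(400\lambda)$, and put $b=1/(2\sqrt T)$. Fix a deterministic algorithm that makes $N=(T-1)\lfloor n/4\rfloor$ proximal calls. There are unit vectors $v_1,v_T$ and lists $\mathcal A_i$ with the following properties.*

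*(i) The lists contain at most $d$ vectors in total, and $1+\sum_i\sum_{a\in\mathcal A_i}\|a\|^2\le d$.*

*(ii) Some $x^\circ$ with $\|x^\circ\|=1/2$ satisfies $\mathcal E(x^\circ)=0$.*

*(iii) Every $x\in\mathbb B$ satisfies $|\langle v_T,x\rangle-b|\le d\sqrt{\mathcal E(x)}+b/8$.*

*(iv) When the algorithm runs on $E_1,\dots,E_n$, its output $y$ satisfies $|\langle v_T,y\rangle|\le b\|y\|/4$. If $T\le d/(256\log(4nd))$, then so does every query point $y$.*

The last lemma gives the hard function for parallel algorithms. It allows an oracle that reveals the function on a whole ball around each query.

**Lemma 4.** *Assume (1), and put $\Delta=e^{-4K/T}$ and $\rho=\Delta/(6T)$. Fix a deterministic algorithm with $K$ rounds of at most $Q$ queries. Suppose that each query reveals the objective on the ball of radius $\rho$ around it. Then there are a convex $\sqrt2$-Lipschitz function $f:\mathbb R^d\to\mathbb R$ and a point $x^*$ such that*
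$$f(x^*)\le0,\qquad\|x^*\|\le\sqrt T,\qquad\|x^*\|_\infty\le\sqrt{T\log(16d)/d},$$
*while $f(y)\ge\Delta/2$ at every point $y$ that the algorithm queries when run on $f$.*

### 4.2 Proof of Theorem 1

#### 4.2.1 Proof of part (a)

Apply Lemma 3 with $T=\lfloor d/(400\lambda)\rfloor$, so that $N\ge c\,nd/\log d$. Set $f_i=E_i/(4d)$. An oracle for $f_i$ is equivalent to one for $E_i$.

By (i), the Hessian of $f_i$ has norm at most $1/2$. By (ii), both $f_i$ and its gradient vanish at $x^\circ$. Hence $f_i$ is $1$-Lipschitz on $\mathbb B$, and both objectives have minimum zero.

For the output $\widehat x\in\mathbb B$, properties (iii) and (iv) give $d\sqrt{\mathcal E(\widehat x)}\ge b/2$, that is, $\mathcal E(\widehat x)\ge1/(16Td^2)$. We have $\mathcal E\le\sum_iE_i$, and by (i) also $\mathcal E\le d\max_iE_i$. Therefore
$$F(\widehat x)\ge\frac1{64nTd^3}>\frac1{nd^4},\qquad\max_if_i(\widehat x)\ge\frac1{64Td^4}>\frac1{d^5}.$$

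#### 4.2.2 Proof of part (b)

We repeat the construction on successively smaller scales, as in the classical argument of Nemirovski and Yudin (1983). Let $T$ be the largest integer satisfying both upper bounds in Lemma 3. Then $T\ge2$ and $N\ge c\,nd/\log(nd)$. Define
$$\mu=\frac{b^2}{32nd^2},\qquad\kappa=\frac{\mu b}{48\sqrt d},\qquad r=\frac{\kappa b}{14}.$$
Substitution shows that $1/(nd^5)\le r\le1/4$.

Call $(f_1,\dots,f_n)$ *admissible* if each $f_i$ is convex, nonnegative and $1$-Lipschitz on $\mathbb R^d$ with $f_i(0)\le1$, and the average $F$ has a global minimizer in $\mathbb B$. We prove the following claim by induction on $J$.

> For every deterministic algorithm with $JN$ first-order calls and output $\widehat x\in\mathbb R^d$, some admissible instance has $F(\widehat x)-\min F\ge r^{2J}$.

Part (b) follows by taking the largest $J$ with $(nd^5)^{-2J}>\epsilon$.

For $J=0$ the output is fixed. Take $f_i(x)=\|x-e\|$, where $e$ is a unit vector with $\|\widehat x-e\|\ge1$. For $J\ge1$ we proceed in two steps.

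**Step (A): The first $N$ calls.** Let
$$\varphi(x)=\sqrt{1+\|x\|^2}-1,\qquad g_i=\sqrt{1+E_i}-1,\qquad h_i=\frac{g_i+\mu\varphi}{2\sqrt d}.$$
The value and gradient of $h_i$ can be computed from those of $E_i$. We may therefore apply Lemma 3 to the first $N$ calls that the algorithm makes on $h_1,\dots,h_n$. Each $g_i+1$ is the norm of an affine map, so it is convex, and it is $\sqrt d$-Lipschitz by (i). Hence $h_i$ is convex, differentiable and $3/4$-Lipschitz.

Let $w$ minimize $H=\frac1n\sum_ih_i$. Comparison with $x^\circ$ gives $\|w\|\le1/2$ and $\sum_ig_i(w)\le n\mu/8$. Since $E_i=g_i(g_i+2)$, we obtain $\mathcal E(w)\le3n\mu/8$. Property (iii) then gives $\langle v_T,w\rangle\ge3b/4$.

A point $y$ within distance $b/4$ of $w$ has $\|y\|\le1$ and $\langle v_T,y\rangle\ge b/2$. By (iv), all of the first $N$ query points are therefore farther than $b/4$ from $w$. The same is true of the origin.

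Let $\ell_i$ be the tangent affine function of $h_i$ at $w$. Since $\nabla H(w)=0$, the average of the $\ell_i$ is the constant $H(w)$. On $\mathbb B$ we have $\nabla^2\varphi\succeq I/3$. Thus $\varphi$ exceeds its tangent at $w$ by at least $\|x-w\|^2/6$ when $\|x-w\|\le1/2$. Convexity along rays from $w$ now gives
$$h_i(x)-\ell_i(x)\ge\kappa\|x-w\|\qquad\text{whenever }\|x-w\|\ge b/4.\tag{2}$$

**Step (B): Inserting the next instance.** For any admissible $(f_i')$, with average $F'$, define
$$f_i(x)=\max\Big\{h_i(x),\ \ \ell_i(x)+2r+r^2f_i'\Big(\frac{x-w}r\Big)\Big\}.$$
This function is convex, nonnegative and $1$-Lipschitz. If $\|x-w\|\ge b/4$, the second branch exceeds $\ell_i(x)$ by at most
$$3r+r\|x-w\|\le\frac{13r}b\|x-w\|<\kappa\|x-w\|.$$
By (2), $f_i=h_i$ in a neighborhood of each of the first $N$ queries. Also $f_i(0)=h_i(0)\le1$.

If $\|x-w\|\le r$, then $h_i(x)-\ell_i(x)\le3r/2$, so the second branch is active. Consequently
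$$F(x)\ge H(w)+2r+r^2F'\Big(\frac{x-w}r\Big),$$
with equality when $\|x-w\|\le r$. Since $F'$ has a global minimizer in $\mathbb B$, the new instance is admissible, and
$$F(x)-\min F\ge r^2\Big(F'\Big(\frac{x-w}r\Big)-\min F'\Big)\qquad\text{for all }x.$$

The first $N$ answers do not depend on $(f_i')$. Each later answer can be computed from one call to $f_i'$. The remainder of the run is thus a deterministic algorithm for $(f_i')$ with $(J-1)N$ calls and output $(\widehat x-w)/r$. Choosing $(f_i')$ by the induction hypothesis proves the claim. ∎

### 4.3 Proof of Theorem 2 and Corollary 1

Regard the output as a query in round $K=D+1$. In each case below, a local oracle for the stated objective can be simulated from the oracle of Lemma 4. We apply the lemma to the simulating algorithm.

For case (a), use $x\mapsto f(\sqrt Tx)/\sqrt{2T}$. This function is $1$-Lipschitz, and the suboptimality is at least $\Delta/(2\sqrt{2T})$.

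For case (c), let $R=\sqrt{T\log(16d)/d}$ and use $x\mapsto f(Rx)/(R\sqrt{2d})$. This function is $1$-Lipschitz in $\|\cdot\|_\infty$, and the suboptimality is at least $\Delta/(2\sqrt{2T\log(16d)})$.

For case (b) we use local smoothing, following Guzmán and Nemirovski (2015). Put $\eta=\rho/2$ and
$$f^\eta(x)=\min_z\Big\{f(z)+\frac{\|x-z\|^2}{2\eta}\Big\}.$$
This function is convex, has a $1/\eta$-Lipschitz gradient, and satisfies $f-\eta\le f^\eta\le f$. The minimizing $z$ lies within $\sqrt2\eta<\rho$ of $x$, so the oracle of Lemma 4 determines $f^\eta$ near each query. The objective $x\mapsto(\eta/T)f^\eta(\sqrt Tx)$ has a $1$-Lipschitz gradient, and its suboptimality is at least
$$\frac\eta T\Big(\frac\Delta2-\eta\Big)\ge\frac{\Delta^2}{25T^2}.$$
This proves the theorem.

For the corollary, we may assume $D\le d\log(1/\epsilon)$, since otherwise all three bounds hold. Then (1) is satisfied for all $50\le T\le T_0:=\lfloor d/(C_0L)\rfloor$, where $C_0$ is a sufficiently large constant.

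In case (a), take $T=\min\{T_0,\lfloor1/(900\epsilon^2)\rfloor\}$. The theorem gives
$$D+1\ge\frac T8\log\frac1{9\epsilon^2T}.$$
The argument of the logarithm is at least $100$, and it is also at least $cL/(d\epsilon^2)$. This gives the first bound.

In case (b), take $T=\min\{T_0,\lfloor1/(50\sqrt\epsilon)\rfloor\}$, which gives $D+1\ge(T/8)\log100$. In case (c), take $T=T_0$. Since $9\epsilon^2T\log(16d)\le\epsilon^2d\le\epsilon$, we obtain $D+1\ge(T/8)\log(1/\epsilon)$. ∎

### 4.4 Proof of Lemmas 1 and 2

A coordinate of a uniform unit vector in $\mathbb R^k$ has vanishing odd moments, and its moment of order $2l$ is
$$\frac{(2l-1)!!}{k(k+2)\cdots(k+2l-2)}\le\frac{(2l-1)!!}{k^l}.$$
For $k\ge d/2$, the conditional expectation of $\exp(\theta\langle a_j,v_j\rangle)$ is therefore at most $\exp(\theta^2\|a_j\|^2/d)$. It follows that $\exp\big(\sum_j(\theta\langle a_j,v_j\rangle-\theta^2\|a_j\|^2/d)\big)$ is a supermartingale. Markov's inequality with $\theta=d\tau/(2\sigma^2)$ proves Lemma 1.

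For Lemma 2 we use the trace-exponential method of Ahlswede and Winter (2002). Let $X_t=\sum_{l\le t}(p/2-\xi_l)u_lu_l^\top$. Conditionally on $u_t$ and the past,
$$\mathbb E\,e^{(p/2-\xi_t)u_tu_t^\top}=I+\big(e^{p/2}(1-p+p/e)-1\big)u_tu_t^\top\preceq I.$$
The Golden–Thompson inequality, $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric $A,B$, shows that $\operatorname{tr}e^{X_t}$ is a nonnegative supermartingale starting at $d$. It ever exceeds $10d$ with probability at most $0.1$. Otherwise $X_t\preceq\log(10d)I$ for all $t$. ∎

### 4.5 Proof of Lemma 3

Set $p=32\lambda/n\le1$ and $k=\lceil\log_2(8T/b)\rceil$. Then $k+1\le3\lambda\le n/4$.

#### 4.5.1 The adversary

The lists $\mathcal A_i$ start empty and grow over time. Their elements are of two kinds, *links* and *walls*. The adversary also maintains the following objects:

- a matrix $V$ whose orthonormal columns are the vectors $v_1,v_2,\dots$ drawn so far;
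- for each component, a matrix $U_i$ with orthonormal columns, initially empty, and the space $S_i=\operatorname{span}(U_i,V)$;
- the matrix $G=\sum aa^\top$, where the sum runs over all current walls;
- a list of *corrections*, one for each link.

Call component $i$ *regular* if $U_i$ has at most $4T$ columns and $\|V^\top U_i\|\le1/2$. In that case $\overline U_i=(I-VV^\top)U_i$ satisfies
$$\overline U_i^\top\overline U_i\succeq\tfrac34I.\tag{3}$$

Draw $v_1$ uniformly from the unit sphere. Divide the calls into $T-1$ phases of $\lfloor n/4\rfloor$ calls each.

**Answering a call to component $i$ at $y$.** Process $y$, and then each vector that Steps 2 and 3 below have placed in $\mathcal A_i$ since the previous call to $i$. A vector that already lies in $S_i$ requires no action. Otherwise, let $u$ be its normalized projection onto $S_i^\perp$, and append $u$ to $U_i$. With probability $p$, also add $u$ to $\mathcal A_i$ as a wall. When all these vectors have been processed, answer the call using the current $E_i$.

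At this moment $S_i$ contains $y$, $v_1$ and all of $\mathcal A_i$. It also contains the returned proximal point $x$, because the optimality condition is $\nabla E_i(x)+\beta(x-y)+\nu x=0$ with $\nu\ge0$. We call $y$ and $x$ *recorded points* of component $i$.

**At the end of phase $j$,** perform three steps.

*Step 1: Draw a direction.* Draw $v_{j+1}$ uniformly from the unit sphere in the orthogonal complement of $V$, all walls and all corrections. Append it to $V$.

*Step 2: Add a link.* Choose a regular component $i$ that was not called during phase $j$. Define the correction
$$z_j=\overline U_i(\overline U_i^\top\overline U_i)^{-1}U_i^\top(v_j-v_{j+1}),$$
with $z_j=0$ if $U_i$ is empty. Add the link $v_j-v_{j+1}-z_j$ to $\mathcal A_i$. By construction, $z_j\perp V$ and the link is orthogonal to $U_i$. By (3), $\|z_j\|\le(2/\sqrt3)(\sqrt2/2)<1$.

*Step 3: Constrain the correction.* Set $e_0=z_j$. For $l=0,\dots,k-1$, write $e_l=e_l'+e_l''$, where $e_l'$ is the projection of $e_l$ onto the eigenspaces of the current $G$ with eigenvalues greater than $1$. Choose a regular component $i$ such that
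$$\|U_i^\top e_l''\|^2\le\tfrac18\|e_l''\|^2.\tag{4}$$
Let $e_{l+1}$ be the projection of $e_l''$ onto $S_i$, and add the wall $e_l''-e_{l+1}$ to $\mathcal A_i$.

Every wall is orthogonal to $V$ when it is created, and Step 1 preserves this. Hence $GV=0$, and by induction all of $e_l,e_l',e_l''$ are orthogonal to $V$. So $e_{l+1}$ is the projection of $e_l''$ onto the span of $\overline U_i$. From (3) and (4) we get $\|e_{l+1}\|^2\le\frac16\|e_l\|^2$, and therefore
$$\|e_l\|\le2^{-l}.\tag{5}$$

The adversary halts if a required component does not exist, or if the subspace in Step 1 has dimension less than $d/2$.

#### 4.5.2 The adversary succeeds with positive probability

The estimates below concern the process up to its possible halting time. The total number of columns appended to the matrices $U_i$ is at most $N+T(k+1)\le nT/2$. Consider four events.

**Event 1.** The conclusion of Lemma 2 holds for the appended columns. This fails with probability at most $0.1$. On this event, at all times,
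$$\sum_{i=1}^nU_iU_i^\top\preceq\frac n{16\lambda}\big(G+\log(10d)I\big).\tag{6}$$

**Event 2.** At most $160\lambda T$ walls are created while answering calls. Their expected number is at most $pnT/2=16\lambda T$, so this fails with probability at most $0.1$.

**Event 3.** Let $M_i$ be the $T\times4T$ matrix of inner products between the vectors $v_j$ and the first $4T$ columns $u_{i,l}$ of $U_i$, padded with zeros. The event is that $\|M_i\|>1/2$ for at most $n/8$ components.

To bound its probability, fix unit vectors $\alpha\in\mathbb R^{4T}$ and $\zeta\in\mathbb R^T$. A column appended after $v_j$ is drawn is orthogonal to $v_j$. Hence
$$\zeta^\top M_i\alpha=\sum_j\Big\langle\zeta_j\sum_{l:\ u_{i,l}\text{ precedes }v_j}\alpha_lu_{i,l},\ v_j\Big\rangle.$$
Lemma 1 with $\sigma=1$ shows that this exceeds $1/4$ with probability at most $e^{-d/64}$.

The unit sphere of $\mathbb R^s$ has a $1/4$-net of size at most $9^s$. Moreover, the norm of a matrix is at most twice the maximum of its bilinear form over two such nets (Vershynin, 2018, Chapter 4). Therefore
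$$\mathbb P[\|M_i\|>1/2]\le9^{5T}e^{-d/64}\le1/80,$$
where we used $d\ge1200T$. By Markov's inequality, Event 3 fails with probability at most $0.1$.

**Event 4.** If $v_T$ is drawn, it satisfies the inequalities in (iv). All queries and the output are determined before this draw. By Lemma 1, each inequality fails with probability at most $2e^{-d/(256T)}$. There is one inequality in general, and there are at most $nd$ under the additional hypothesis in (iv). In both cases the total failure probability is at most $1/2$.

Thus all four events hold together with positive probability. Fix such an outcome. We check that the adversary never halts on it.

The number of directions excluded in Step 1 is at most $2T+Tk+160\lambda T\le165\lambda T\le d/2$.

At most $n/8$ components ever have more than $4T$ columns. By Event 3, at least $3n/4$ components are therefore regular at all times. At most $n/4$ components are called in a phase, so Step 2 is possible.

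Finally, $(e_l'')^\top Ge_l''\le\|e_l''\|^2$, so (6) gives $\sum_i\|U_i^\top e_l''\|^2\le n\|e_l''\|^2/16$. Averaging over the regular components produces one that satisfies (4).

#### 4.5.3 Consistency of the answers

We claim that every vector added to $\mathcal A_i$ is orthogonal to all earlier recorded points of $i$. Those points lie in $S_i$, and each new wall is taken from $S_i^\perp$. For the link added after phase $j$, the component was not called during phase $j$. Its recorded points thus lie in $\operatorname{span}(U_i,v_1,\dots,v_{j-1})$, and the link is orthogonal to this space. This proves the claim.

Adding a term $\langle a,x\rangle^2$ with $a\perp y$ changes neither the value nor the gradient at $y$. Adding a nonnegative term that vanishes at a proximal point preserves that proximal point. So all answers are correct for the final functions $E_i$. The algorithm is deterministic, so it makes exactly the simulated calls when run on these functions. Event 4 now gives (iv).

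#### 4.5.4 Proof of properties (i)–(iii)

There are fewer than $T$ links, each of squared norm at most $3$. There are at most $Tk+160\lambda T$ walls, each of norm at most $1$. This gives (i).

Let $x^\circ=b\sum_{j=1}^Tv_j$. Every wall and every correction is orthogonal to all of $v_1,\dots,v_T$. Hence $x^\circ$ is orthogonal to every wall and every link, and $\langle v_1,x^\circ\rangle=b$. This gives (ii).

For (iii), fix $x\in\mathbb B$. Steps 2 and 3 yield the decomposition
$$v_j-v_{j+1}=(v_j-v_{j+1}-z_j)+\sum_{l<k}(e_l''-e_{l+1})+\sum_{l<k}e_l'+e_k.$$
The link and the $k$ walls each have inner product with $x$ at most $\sqrt{\mathcal E(x)}$ in absolute value. By the definition of $e_l'$, with $G$ taken at the corresponding time,
$$|\langle e_l',x\rangle|\le\|e_l'\|\sqrt{x^\top Gx}\le2^{-l}\sqrt{\mathcal E(x)}.$$
Together with (5), this shows that
$$|\langle v_j-v_{j+1},x\rangle|\le(k+3)\sqrt{\mathcal E(x)}+2^{-k}.$$
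Sum over $j$ and add $|\langle v_1,x\rangle-b|\le\sqrt{\mathcal E(x)}$. Since $1+T(k+3)\le d$ and $T2^{-k}\le b/8$, we obtain (iii). ∎

### 4.6 Proof of Lemma 4

Set
$$q=e^{-1/T},\qquad s_t=q^{2t},\qquad m=\lceil T\log(2T)\rceil,\qquad\gamma=\sqrt{2/T}.$$
Condition (1) gives $m\le d/2$ and $\gamma\le1/5$. We also have $q^m\le1/(2T)$ and $\sqrt{1+\gamma^2}\le1/q$. Finally, for $t\ge0$,
$$\sum_{j>t}s_j^2=\frac{s_t^2}{e^{4/T}-1}\le\frac T4s_t^2.\tag{7}$$

#### 4.6.1 The adversary

Let $x_1=0$. In round $t$, let $W_t=\{j\ge1:t-m<j<t\}$, and let $P_t$ be the projection onto the orthogonal complement of $\{v_j:j\in W_t\}$. Define
$$A_t=s_t\Big(P_t+\sum_{j\in W_t}q^{m-(t-j)}v_jv_j^\top\Big).$$
After the queries of round $t$ have been submitted, draw $v_t$ uniformly from the unit sphere in the range of $P_t$. Set $x_{t+1}=x_t-s_tv_t$.

The vectors $v_j$ with $j\in W_t\cup\{t\}$ are orthonormal. The matrices $A_t$ and $A_{t+1}$ are both diagonal in any orthonormal basis extending them. From $A_t$ to $A_{t+1}$, the eigenvalue is multiplied by $q$ on each $v_j$ with $j\in W_t$, by $q^{m+1}$ on $v_t$, and by $q^2$ elsewhere. Consequently,
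$$\|A_t\|\le s_t,\quad A_tv_t=s_tv_t,\quad\|A_{t+1}v_t\|=q^{m+1}s_t,\quad\|A_{t+1}z\|\le q\|A_tz\|\ \text{ for all }z.\tag{8}$$

For each query $y$ in round $t$, let $u$ be the unit vector in the direction of $A_t(y-x_t)$, with $u=0$ if $y=x_t$. Define the affine function
$$\ell_{t,y}(x)=\frac{s_t^2}2+\langle g_{t,y},x-x_t\rangle,\qquad g_{t,y}=A_t\big(u+v_t-\langle v_t,u\rangle u\big).$$
Note that $\|g_{t,y}\|\le\sqrt2s_t\le\sqrt2$.

Let $f_t$ be the maximum of all affine functions created in rounds $1,\dots,t$. The adversary answers round $t$ using $f_t$. At the end, set $f=f_K$ and $x^*=x_{K+1}$.

#### 4.6.2 A favorable outcome

We require three events.

**Event 1.** For each query $y$ in each round $t$, with associated vector $u$, we have $|\langle v_t,u\rangle|\le\gamma$. Moreover, for each query $y'$ from an earlier round,
$$|\langle v_t,a_\perp\rangle|\le\gamma\|a_\perp\|,\qquad\text{where }a_\perp=(I-uu^\top)A_t(y'-x_t).$$
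The vectors $u$ and $a_\perp$ are determined before $v_t$ is drawn. By Lemma 1 and (1), this event fails with probability at most $4(QK)^2e^{-d/(2T)}\le1/8$.

**Event 2.** For each query $y$ in each round $t$,
$$\sum_{j=t+1}^Ks_j\langle g_{t,y},v_j\rangle\ge-\frac{s_t^2}4.$$
By (7), Lemma 1 applies with $\sigma^2=Ts_t^4/2$. The failure probability is at most $QKe^{-d/(32T)}\le1/4$.

**Event 3.** The point $x^*=-\sum_{j\le K}s_jv_j$ satisfies the two norm bounds in the lemma. The $v_j$ are martingale differences, so $\mathbb E\|x^*\|^2\le T/4$ by (7). The Euclidean bound therefore fails with probability at most $1/4$. Applying Lemma 1 to each signed coordinate with $\sigma^2=T/4$, the other bound fails with probability at most $1/8$.

These failure probabilities sum to less than one. Fix an outcome on which all three events hold.

#### 4.6.3 Consistency of the answers

Define the cones
$$H_t(x)=\frac{s_t^2}2+\|A_t(x-x_t)\|,\qquad\overline H_t(x)=\frac{s_t^2}2+\frac1q\|A_t(x-x_t)\|.$$
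Since $v_t-\langle v_t,u\rangle u$ is orthogonal to $u$, every query $y$ in round $t$ satisfies
$$f_t(y)\ge\ell_{t,y}(y)=H_t(y)\ge\Delta/2.\tag{9}$$

Now let $y'$ be a query from a round $t'<t$. Write $A_t(y'-x_t)=\alpha u+a_\perp$, where $\alpha=\langle u,A_t(y'-x_t)\rangle$. Event 1 and the Cauchy–Schwarz inequality give
$$\ell_{t,y}(y')=\frac{s_t^2}2+\alpha+\langle v_t,a_\perp\rangle\le\frac{s_t^2}2+\sqrt{1+\gamma^2}\sqrt{\alpha^2+\|a_\perp\|^2}\le\overline H_t(y').\tag{10}$$

The cones decrease from one round to the next. Indeed, by (8) and the inequality $1-q^4\ge2/T$, for every $x$,
$$\overline H_{t+1}(x)\le\frac{q^4s_t^2}2+\|A_t(x-x_t)\|+q^ms_t^2\le H_t(x)-\frac{s_t^2}{2T}.\tag{11}$$
Combining (9)–(11) with $H_t\le\overline H_t$, we find that
$$\ell_{t,y}(y')\le H_{t'}(y')-\frac\Delta{2T}\le f_{t'}(y')-3\rho.$$

Both $\ell_{t,y}$ and $f_{t'}$ are $\sqrt2$-Lipschitz, and $2\sqrt2<3$. So no affine function created after round $t'$ is active within distance $\rho$ of $y'$. Hence $f=f_{t'}$ on that ball, and every answer is correct for $f$. The algorithm therefore makes exactly the simulated queries when run on $f$, and (9) shows that $f\ge\Delta/2$ at all of them.

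#### 4.6.4 The value at $x^*$

By (8) and Event 1,
$$\langle g_{t,y},v_t\rangle=s_t\big(1+\langle u,v_t\rangle-\langle u,v_t\rangle^2\big)\ge\tfrac34s_t.$$
Since $x^*-x_t=-\sum_{j=t}^Ks_jv_j$, Event 2 gives
$$\ell_{t,y}(x^*)\le s_t^2\Big(\frac12-\frac34+\frac14\Big)=0.$$
This holds for every affine function in the maximum, so $f(x^*)\le0$. ∎

## 5 Discussion

We have determined, up to logarithmic factors, the deterministic oracle complexity of high-accuracy convex finite sums and of parallel Lipschitz convex optimization on the ball. In both cases a classical method that ignores the additional resource is nearly optimal.

Several questions remain. Our bounds lose a factor of $\log^2(nd)$ for general finite sums and a factor of about $\log Q$ for parallel queries, and we do not know whether an algorithm can realize either saving. Theorem 1 for averages requires accuracy below $1/n$, because each link is placed in a single component. It does not determine the deterministic complexity in dimension $d$ at coarser accuracies. Theorem 2(c) likewise says little about constant accuracy on the cube.

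Finally, both adversaries choose the instance as a function of the queries, so the results apply only to deterministic algorithms. For parallel optimization this restriction is necessary, by the upper bound of Bubeck et al. (2019).

## References

R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. *IEEE Transactions on Information Theory*, 2002.

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li and A. Sidford. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*, 2019.

Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford. Thinking inside the ball: Near-optimal minimization of the maximal loss. *COLT*, 2021.

M. B. Cohen, C. Musco and J. Pachocki. Online row sampling. *APPROX/RANDOM*, 2016.

J. Diakonikolas and C. Guzmán. Lower bounds for parallel and randomized convex optimization. *COLT*, 2019.

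S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan and G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. *NeurIPS*, 2022.

J. C. Duchi, P. L. Bartlett and M. J. Wainwright. Randomized smoothing for stochastic optimization. *SIAM Journal on Optimization*, 2012.

C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 2015.

A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 1994.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
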